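# POOLED SAMPLE COVARIANCE MATRICES AND THE ENTRIES OF ONE PROJECTOR

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the principal result of Chapter III of Serdobolskii's book [1]. That result describes the resolvent of a covariance matrix pooled from two independent samples with zero expectations and finite fourth moments. It has a finite-sample form (Theorem 3.3 of [1], which rests on Theorem 3.1) and a limit form (Theorem 3.5). We prove both, correcting the misprints listed below. The limit form requires bounded fourth moments, concentration of quadratic forms, and convergence of the size ratios and of a population log-determinant. The restriction $\lambda_1+\lambda_2<1$ imposed in [1] on the size ratios is not needed.

The simplification comes from adjoining a coordinate of its own to each observation. The uncentred resolvent and its bilinear forms with the sample means then become entries of one orthogonal projector, taken between *non-random* vectors. One step of the Gram–Schmidt process gives all their variances and expectations. We never have to split an observation off a sample mean or estimate the forms one by one, which is most of the work in [1].

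The closest later work is that of El Karoui and Kösters [2]. They treat forms with sample means, including pooled ones, by concentration estimates followed by comparison with normal samples. Benaych-Georges and Couillet [3] treat uncentred Gaussian mixtures, and Louart [4] treats much more general uncentred matrices. Both allow complex arguments and use stability estimates for the fixed-point equations. We need neither a comparison nor a stability estimate. Yaskov's short proof [5] concerns the limit spectrum for one isotropic population.

The tools themselves are known. The projector is the characteristic matrix of von Neumann and Stone [6], and it is related to data augmentation in ridge regression [7] and to block linearization [8]. Our proofs of (6) and of statements 3° and 4° of Theorem 1 follow the usual elimination method, as in [1]. The uniqueness argument in Theorem 3 is that of Yates [9], which has been applied to random matrices in [10] and elsewhere.

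## Setting of the Problem

Let $x_1,\dots,x_N\in\mathbb R^n$ be independent and divided into two samples with index sets $\mathcal I_\nu$ of sizes $N_\nu>1$, $\nu=1,2$. In sample $\nu$ the vectors have a common law with zero mean, covariance matrix $\Sigma_\nu$ and finite fourth moments. Put

$$M=\max_i\sup_{|e|=1}\mathbf E(e^Tx_i)^4>0,\qquad \gamma=\max_i\sup_{0\le\Omega\le I}\operatorname{var}(x_i^T\Omega x_i/n)/M,$$

$$\bar x_\nu=\frac1{N_\nu}\sum_{i\in\mathcal I_\nu}x_i,\qquad S_\nu=\frac1{N_\nu}\sum_{i\in\mathcal I_\nu}x_ix_i^T,\qquad C_\nu=S_\nu-\bar x_\nu\bar x_\nu^T.$$

For $t\ge0$ let $t_\nu=tN_\nu/N$, and let $e\in\mathbb R^n$ be non-random with $|e|\le1$. We study

$$H_0=(I+t_1S_1+t_2S_2)^{-1},\qquad H=(I+t_1C_1+t_2C_2)^{-1},$$

$$\Phi_{\nu\mu}=\bar x_\nu^TH_0\bar x_\mu,\qquad \Psi_{\nu\mu}=\bar x_\nu^TH\bar x_\mu,\qquad U_\nu=e^TH\bar x_\nu.$$

Their leading parts are expressed through

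$$s_{0\nu}=1-\frac tN\,\mathbf E\operatorname{tr}(H_0S_\nu),\qquad R=I+t_1s_{01}\Sigma_1+t_2s_{02}\Sigma_2.$$

For the remainders we write $y=n/N$, $\tau=\sqrt M\,t$, $N_0=\min(N_1,N_2)$ and

$$\delta=2\tau^2y^2(\gamma+\tau^2/N),\qquad \omega_{kl}=a\max(1,\tau)^k\max(1,y)^l(\gamma+1/N_0).$$

Here $a$ is an absolute constant that may change from line to line. The symbol $\omega_{kl}$ is not defined within Chapter III, and we give it the meaning indicated by the estimates made there. The symbol $\|\cdot\|$ denotes the spectral norm, and $\|\cdot\|_r$ the $L^r$ norm of a random variable.

We correct the printed text of [1] in three places, each time in agreement with its proofs.

- The averages within sample $\nu$ have the divisor $N_\nu$.
- In statement 2° of Theorem 3.3, the expectation belongs inside the norm.
- In Theorem 3.5, the derivative in 1° needs the factor $s_{0\nu}^*$, as in equation (15) there, and the "$=1$" in 3° is spurious.

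The closing example shows that the last two corrections are necessary.

Set $z_i=\sqrt{t/N}\,x_i$ and $\sigma^2=\tau/N$. For non-random $|p|\le1$ and $0\le\Omega\le I$, the definitions give

$$\mathbf Ez_i=0,\qquad \|p^Tz_i\|_4\le\sigma,\qquad \operatorname{var}(z_i^T\Omega z_i)\le\tau^2y^2\gamma. \tag{1}$$

In particular, $T_i=\mathbf Ez_iz_i^T$ satisfies $\|T_i\|\le\sigma^2$ and $\operatorname{tr}T_i\le\tau y$.

The only probabilistic result we quote is the Efron–Stein inequality [11, Theorem 3.1]. If $f$ and $f_i$ are square-integrable functions of independent vectors $z_1,\dots,z_N$, and $f_i$ does not depend on $z_i$, then

$$\operatorname{var}f\le\sum_i\mathbf E(f-f_i)^2. \tag{2}$$

## The Projector of a Pooled Gram Matrix

We work in $\mathbb R^n\oplus\mathbb R^N$, with $\epsilon_1,\dots,\epsilon_N$ the standard basis of the second summand. Let $P$ be the orthogonal projector onto the span of the vectors $z_i+\epsilon_i$. With $Z=(z_1,\dots,z_N)$,

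$$P=\begin{pmatrix}Z\\ I\end{pmatrix}(I+Z^TZ)^{-1}\begin{pmatrix}Z^T& I\end{pmatrix}=\begin{pmatrix}I-H_0&H_0Z\\ Z^TH_0&I-Z^TH_0Z\end{pmatrix}. \tag{3}$$

The sample means are represented by the orthonormal vectors $u_\nu=N_\nu^{-1/2}\sum_{i\in\mathcal I_\nu}\epsilon_i$, since $Zu_\nu=\sqrt{t_\nu}\,\bar x_\nu$.

Let $P_i$ and $H_0^i$ be formed without the $i$th vector. They do not depend on $z_i$, and $P_i\epsilon_i=0$. The component of $z_i+\epsilon_i$ orthogonal to the other vectors is therefore $w_i=\epsilon_i+(I-P_i)z_i$. Its squared length is $1+q_i$, where $q_i=z_i^TH_0^iz_i$. Hence

$$P=P_i+g_iw_iw_i^T,\qquad P\epsilon_i=g_iw_i,\qquad g_i=(1+q_i)^{-1}\le1. \tag{4}$$

By (3) and (4), $g_i=\epsilon_i^TP\epsilon_i=1-z_i^TH_0z_i$. Thus $\mathbf Eg_i=s_{0\nu}$ for $i\in\mathcal I_\nu$.

For non-random $|p|\le1$, write $p_i=p^T\epsilon_i$ and $\ell_i(p)=z_i^T(I-P_i)p$. Applying (1) with the other observations fixed gives

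$$p^Tw_i=p_i+\ell_i(p),\qquad \mathbf E\ell_i(p)=0,\qquad \|\ell_i(p)\|_4\le\sigma. \tag{5}$$

**THEOREM 1.** *Let $t\ge0$, and let $p,p'\in\mathbb R^n\oplus\mathbb R^N$ be non-random and of length at most 1. Then for $\nu=1,2$:*

1° $\operatorname{var}(p^TPp')\le\sum_i(|p_i|+\sigma)^2(|p'_i|+\sigma)^2$, *and in particular* $\operatorname{var}(e^TH_0e)\le\tau^2/N$;

2° $(\mathbf E\,p^TPu_\nu-s_{0\nu}\,p^Tu_\nu)^2\le\tau\delta N_\nu/N$;

3° $\|\mathbf EH_0-R^{-1}\|\le\beta$, *where* $\beta=\tau\sqrt\delta+\tau^2/N$;

4° $s_{0\nu}\ge(1+\tau y)^{-1}$ *and* $\bigl|1-s_{0\nu}-s_{0\nu}\frac tN\operatorname{tr}(\Sigma_\nu R^{-1})\bigr|\le\delta+\tau y(\beta+\sigma^2)$.

*Proof.* Statement 1° is (2) with $f_i=p^TP_ip'$, by (4), (5) and the Schwarz inequality.

With the other observations fixed, $q_i$ has variance at most $\tau^2y^2\gamma$ and mean $\operatorname{tr}(T_iH_0^i)$. Expand this trace in the eigenvectors of $T_i$ and apply 1° to the remaining observations. This bounds the standard deviation of the trace by $\tau y\cdot\tau/\sqrt N$. Since $(1+q)^{-1}$ is 1-Lipschitz for $q\ge0$,

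$$\operatorname{var}g_i\le\operatorname{var}q_i\le\delta. \tag{6}$$

For $i\in\mathcal I_\nu$, relations (4)–(6) give

$$|\mathbf E\,p^TP\epsilon_i-s_{0\nu}p_i|=|\operatorname{cov}(g_i,\ell_i(p))|\le\sigma\sqrt\delta.$$

Summing over $\mathcal I_\nu$ and dividing by $\sqrt{N_\nu}$ proves 2°.

The upper block of $P\epsilon_i=g_iw_i$ reads $H_0z_i=g_iH_0^iz_i$, so

$$I-H_0=H_0ZZ^T=\sum_ig_iH_0^iz_iz_i^T. \tag{7}$$

By (1), (5) and (6), the expectation of the $i$th term is within $\sigma^2\sqrt\delta$ in norm of $(\mathbf Eg_i)(\mathbf EH_0^i)T_i$. Also $\|\mathbf EH_0^i-\mathbf EH_0\|\le\sigma^2$, because $e^T(H_0^i-H_0)e=g_i\ell_i(e)^2$. As $\sum_i(\mathbf Eg_i)T_i=R-I$, we obtain

$$\|I-(\mathbf EH_0)R\|\le N(\sigma^2\sqrt\delta+\sigma^4)=\beta.$$

Since $R\ge I$, this proves 3°.

The first part of 4° follows from Jensen's inequality and $\mathbf Eq_i\le\tau y$. For the second, the identity $1-g_i=g_iq_i$ gives

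$$1-s_{0\nu}=s_{0\nu}\operatorname{tr}(T_i\,\mathbf EH_0^i)+\operatorname{cov}(g_i,q_i).$$

Now use (6) and $\|\mathbf EH_0^i-R^{-1}\|\le\beta+\sigma^2$. □

## Spectral Functions of the Centred Pooled Matrix

The next theorem contains Theorem 3.3 of [1]. Its bounds in 1° and 2° are somewhat sharper.

**THEOREM 2.** *If $t\ge0$ and $N_1,N_2>1$, then for $\nu=1,2$:*

1° $t\,\mathbf EU_\nu^2\le\omega_{74}$;

2° $\|\mathbf EH-\mathbf EH_0\|^2\le\|\mathbf EH-\mathbf EH_0\|\le\omega_{63}$;

3° $\|\mathbf EH-R^{-1}\|^2\le\omega_{63}$ *and* $\operatorname{var}(e^THe)\le297\,\tau^2/N$;

4° $\mathbf E(t_\nu s_{0\nu}\Psi_{\nu\nu}-1+s_{0\nu})^2\le\omega_{74}$ *and* $t_\nu^2\operatorname{var}\Psi_{\nu\nu}\le\omega_{96}$;

5° $t_1t_2\,\mathbf E\Psi_{12}^2\le\omega_{96}$.

*Proof.* Let $Y$ be the $n\times2$ matrix with columns $m_\nu=\sqrt{t_\nu}\,\bar x_\nu$, and let $\Lambda=\operatorname{diag}(s_{01},s_{02})$. Put

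$$K=I-Y^TH_0Y=(u_\nu^TPu_\mu)_{\nu,\mu},\qquad v=Y^TH_0e=(e^TPu_\nu)_\nu. \tag{8}$$

Since $P$ is a projector, $0\le K\le I$, $\|K-\Lambda\|\le1$ and $|v|\le1$. Statement 1° of Theorem 1 bounds the variances of the entries of $K$ by $8(1/N_0+\tau^2/N)$, and those of $v$ by $2\tau(1+\tau)/N$. Together with statement 2° of that theorem, this gives

$$\mathbf E\|K-\Lambda\|^2\le\omega_{52},\qquad \mathbf Ev_\nu^2\le\omega_{52}N_\nu/N. \tag{9}$$

*Inversion of $K$.* Put $L=I+Y^THY$. The identity $H-H_0=HYY^TH_0$ gives $HYK=H_0Y$, and hence

$$L=K^{-1},\qquad Y^THe=Lv,\qquad e^T(H-H_0)e=v^TLv. \tag{10}$$

Expand $|m_\nu|^2=N_\nu^{-1}\sum_{i,j\in\mathcal I_\nu}z_i^Tz_j$. Let $\chi'_\nu$ be the diagonal part minus its mean, and $\chi''_\nu$ the off-diagonal part. Products belonging to different unordered pairs are uncorrelated, and $\operatorname{tr}T_i^2\le\sigma^2\tau y$. So (1) yields

$$|m_\nu|^2\le\tau y+|\chi'_\nu|+|\chi''_\nu|,\qquad \|\chi_\nu'\|_2^2\le\frac{\tau^2y^2\gamma}{N_\nu},\qquad \|\chi_\nu''\|_2^2\le\frac{2\tau^2y}N. \tag{11}$$

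Thus $\|L\|\le1+2\tau y+\chi$ for some $\chi\ge0$ with $\mathbf E\chi^2\le\omega_{22}$. It follows that

$$\|\Lambda L-I\|=\|(\Lambda-K)L\|\le(1+2\tau y)\|\Lambda-K\|+\chi,$$

$$0\le v^TLv\le(2+2\tau y)|v|^2+\chi^2.$$

By (9), the first line gives $\mathbf E\|\Lambda L-I\|^2\le\omega_{74}$. The entries of $\Lambda L-I$ are $t_\nu s_{0\nu}\Psi_{\nu\nu}-1+s_{0\nu}$ and $s_{0\nu}\sqrt{t_1t_2}\,\Psi_{12}$. Since $s_{0\nu}^{-1}\le1+\tau y$, statements 4° and 5° follow.

The second line gives 2°, in view of (9), (10) and $0\le H-H_0\le I$. Since $\beta^2\le\omega_{62}$, Theorem 1 then gives the first part of 3°.

*Reduction to one sample.* It remains to prove 1° and the variance bound in 3°. These need a further argument, because 1° is uniform in $N_1/N_2$ and the variance bound involves neither $y$ nor $\gamma$.

Fix the second sample and put $B=(I+t_2C_2)^{-1/2}$, so that $H=B(I+t_1BC_1B)^{-1}B$. Replace $z_i$ and $e$ by $Bz_i$ and $Be$, and discard the second sample. This preserves $e^THe$ and $e^THm_1$, and it preserves (1) because $\|B\|\le1$.

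We keep the values of $\sigma,\tau,y,\gamma,\delta$. Relations (3)–(7), (10), (11) and the bound for $v$ in (9) remain valid, since they use only (1) and the presence of at most $N$ vectors. Now $K$ and $v$ are scalars, and sums run over $\mathcal I_1$. Write

$$\kappa=N_1^{-1/2},\quad D=|Pe|^2\le1,\quad k_i=|P_iu_1|\le\sqrt K,\quad \eta_i=\ell_i(e),\quad \theta_i=-z_i^TP_iu_1/k_i.$$

Here $k_i>0$ because $N_1>1$. With the other observations fixed, $\eta_i$ and $\theta_i$ have $L^4$ norms at most $\sigma$. Hence $\xi_i=2\eta_i\,e^Tz_i+\theta_i^2$ has conditional second moment at most $9\sigma^4$.

Since $u_1^Tw_i=\kappa+k_i\theta_i$, relations (4) and (7) give

$$K=\sum_ig_i\kappa(\kappa+k_i\theta_i),\qquad D=\sum_ig_i\eta_i\,e^Tz_i.$$

Summing the inequality $\kappa^2\le2\kappa(\kappa+k_i\theta_i)+k_i^2\theta_i^2$ with weights $g_i$, we find $\kappa^2\sum g_i\le K(2+\sum g_i\theta_i^2)$. Therefore $r=\kappa^2D/K$ satisfies $r\sum g_i\le\sum g_i\xi_i$. By the Schwarz inequality and $g_i\le1$,

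$$r^2\sum_ig_i\le\sum_i\xi_i^2. \tag{12}$$

*The variance.* By (10), $e^THe=|e|^2-f$ with $f=D-v^2/K$. Put $c_i=e^TP_iu_1/k_i$ and $f_i=|P_ie|^2-c_i^2$. Then $c_i^2\le D$, and $f_i$ does not depend on $z_i$. By (4),

$$D=|P_ie|^2+g_i\eta_i^2,\quad v=c_ik_i+g_i\eta_i(\kappa+k_i\theta_i),\quad K=k_i^2+g_i(\kappa+k_i\theta_i)^2.$$

Lagrange's identity for two vectors in the plane gives

$$f-f_i=\frac{g_i}K\bigl[k_i\eta_i-c_i(\kappa+k_i\theta_i)\bigr]^2\le\bigl(|\eta_i|+|\theta_i|+\sqrt{g_ir}\,\bigr)^2.$$

By (12),

$$\sum_i\mathbf E(f-f_i)^2\le27\sum_i\mathbf E(\eta_i^4+\theta_i^4+\xi_i^2)\le297N_1\sigma^4.$$

Add the same bound with the samples interchanged and apply (2). This completes 3°.

*Statement 1°.* Put $U=\sqrt{t_1}\,U_1=v/K$. Since $v^2\le DK$, we have $U^2\le N_1r$. For each $i$, the inequality between the harmonic and arithmetic means gives

$$\Bigl(\sum_jg_j\Bigr)^{-1}\le(N_1-1)^{-2}\sum_{j\ne i}(1+|z_j|^2).$$

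The right side does not depend on $z_i$, so (12) implies $\mathbf Er^2\le18(1+\tau y)\sigma^4$.

By (10), (11) and $|v|\le\min(1,|U|)$, we have $|U|\le b+|U||\chi_1'|$, where $b=(1+\tau y)|v|+|\chi''_1|$. Multiplying by $2|U|$ and using $2b|U|\le b^2+U^2$ gives $U^2\le b^2+2N_1r|\chi'_1|$. Now (9), (11) and $\sqrt{\gamma/N_1}\le\gamma+1/N_0$ yield

$$\mathbf EU^2\le\mathbf Eb^2+2N_1\|r\|_2\|\chi_1'\|_2\le\omega_{74}N_1/N.$$

Averaging over the second sample proves 1° for $\nu=1$. The case $\nu=2$ is symmetric. □

## Limit Spectral Functions under Increasing Dimension

Let the populations and sample sizes depend on $n$, and assume the following as $n\to\infty$.

A. $M$ is bounded.

B. $\gamma\to0$.

C. $n/N_\nu\to\lambda_\nu<\infty$ for $\nu=1,2$.

D. $N_\nu/N\to\pi_\nu$ for $\nu=1,2$.

E. The functions $\varphi_n(b_0,b_1,b_2)=n^{-1}\ln\det(b_0I+b_1\Sigma_1+b_2\Sigma_2)$ converge pointwise to a function $\varphi$ for $b_0\ge1$ and $b_1,b_2\ge0$.

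Put $\lambda=\lim n/N=\pi_1\lambda_1$ and $\partial_j=\partial/\partial b_j$. Derivatives on the boundary are one-sided.

**THEOREM 3.** *Under A–E, the function $\varphi$ is continuously differentiable, and for each $t\ge0$:*

1° $s_{0\nu}\to s^*_{0\nu}$, *where $(s^*_{01},s^*_{02})$ is the unique positive solution of*

$$1-s_\nu=s_\nu F_\nu(s),\qquad F_\nu(s)=\lambda t\,(\partial_\nu\varphi)(1,t\pi_1s_1,t\pi_2s_2),\qquad \nu=1,2; \tag{13}$$

2° $t_\nu\Phi_{\nu\nu}\to1-s^*_{0\nu}$ *in mean square;*

3° $n^{-1}\operatorname{tr}H_0$ *and* $n^{-1}\operatorname{tr}H$ *converge in mean square to* $h^*=(\partial_0\varphi)(1,t\pi_1s^*_{01},t\pi_2s^*_{02})$.

*Proof.* With $\Sigma_0=I$,

$$\partial_j\varphi_n=n^{-1}\operatorname{tr}\bigl[\Sigma_j(b_0I+b_1\Sigma_1+b_2\Sigma_2)^{-1}\bigr]. \tag{14}$$

Since $\|\Sigma_\nu\|\le\sqrt M$, the first and second derivatives of $\varphi_n$ are uniformly bounded. By E and the Arzelà–Ascoli theorem, $\varphi$ is continuously differentiable and $\nabla\varphi_n\to\nabla\varphi$ locally uniformly.

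Under A–C, the quantities $\sigma,\delta,\beta$ and $\omega_{kl}$ tend to zero. By statement 4° of Theorem 1, every limit point of the bounded sequence $(s_{01},s_{02})$ is a positive solution of (13).

Suppose that $s$ and $s'$ are distinct positive solutions. Interchanging them if necessary, we have $\rho=\max_\mu s_\mu/s'_\mu>1$. Let $\nu$ attain the maximum. Then

$$I+\sum_\mu t\pi_\mu s_\mu\Sigma_\mu\le\rho\Bigl(I+\sum_\mu t\pi_\mu s'_\mu\Sigma_\mu\Bigr).$$

Inverting and passing to the limit in (14) gives $F_\nu(s')\le\rho F_\nu(s)$. Therefore

$$1-s'_\nu=s'_\nu F_\nu(s')\le s_\nu F_\nu(s)=1-s_\nu,$$

which contradicts $\rho>1$. This proves 1°.

Statement 2° follows from (9), since $t_\nu\Phi_{\nu\nu}=1-K_{\nu\nu}$.

By Theorem 1, $n^{-1}\operatorname{tr}H_0$ has variance at most $\tau^2/N$, and its mean is within $\beta$ of $n^{-1}\operatorname{tr}R^{-1}$. The latter tends to $h^*$ by (14). Finally, $H-H_0$ has rank at most 2 and norm at most 1, so the two normalized traces differ by at most $2/n$. □

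**Example.** Let both populations be standard normal, assume C and D, and let $\lambda t>0$. Then $\varphi=\ln(b_0+b_1+b_2)$, and both limits $s^*_{0\nu}$ equal the positive root of

$$1-s=\frac{\lambda ts}{1+ts}.$$

Thus $h^*=(1+ts)^{-1}$ and $s=1-\lambda(1-h^*)$, which is the Marchenko–Pastur equation. It would fail without the factor $s_\nu$ on the right of (13).

Since $L\ge I$, relation (10) gives $H-H_0\ge H_0m_1m_1^TH_0$. Also $|m_1|^2\to\lambda t$ in probability. Consequently

$$\|H-H_0\|\ge\frac{(t_1\Phi_{11})^2}{|m_1|^2}\longrightarrow\frac{(1-s)^2}{\lambda t}>0$$

in probability. So $\mathbf E\|H-H_0\|^2$ does not tend to zero, and the expectation in statement 2° of Theorem 2 must stand inside the norm.
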